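# Probabilistic Reachability under Dependent Disturbances: A Dimension Gap between Linear and Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jafarpour, Liu and Chen showed that, under a matrix measure bound and Wiener noise, a nonlinear system in $\mathbb R^n$ deviates from its noise-free trajectory by $O(\sqrt n)$, as a linear system does. For linear systems this rate needs only a bound on the power spectral density of the noise. We show that the nonlinear result cannot be extended that far. For every $q\ge2$ we construct a smooth autonomous contracting system whose deviation is at least of order $n^{3q/(4q+2)}$. Its additive disturbance is a degree-$q$ polynomial of a stationary Gaussian process and has spectral density at most $I_n$. Quadratic noise thus already gives $n^{3/5}$. The rate $\sqrt n$ also fails when sub-Gaussian moment growth is relaxed by any unbounded factor. Conversely, we prove an upper bound of order $n^{3/4}$, with an extra factor $(1+2Lt)^{3/p}$, for $L$-Lipschitz drift on a horizon $t$ and additive disturbances whose linear functionals have $p\ge4$ bounded moments. Hence $3/4$ is the exact worst-case exponent when $Lt\le n^2$ and the permitted moments are finite but grow faster than every power of $p$. For a fixed degree $q\ge2$ the exact exponent is not determined.

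**Index Terms**—Reachability analysis, contraction theory, dependent disturbances, lower bounds

## I. Introduction

Reachability analysis certifies safety by enclosing the states that a system can visit. When the disturbance is random, the enclosure need only hold with high probability, and it is called a probabilistic reachable set. For large systems, the usefulness of such a set depends on how fast it grows with the state dimension $n$.

Jafarpour, Liu and Chen [1] obtain such a set by adding a ball to the reachable set of the noise-free system. The radius of the ball bounds the *stochastic deviation*, the distance between a disturbed trajectory and its noise-free counterpart. Under a matrix measure bound and Wiener noise, they prove that a radius of order $\sqrt{n+\log(1/\delta)}$ suffices at level $1-\delta$. Linear systems need the same radius. They conclude that the gap between linear and nonlinear systems left by the mean-square analysis of [2] came from the method of proof.

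Related work falls into two groups. The first treats nonlinear systems whose fresh noise is independent of the past. It covers exit probabilities [3], discrete time with sub-Gaussian noise [4], whole trajectories [5] and time-varying metrics [6]. The second allows temporal dependence and works with covariances. It includes reachable sets of linear systems [7] and error bounds for stochastic approximation [8]. For a linear system, any disturbance with bounded spectral density gives a deviation of order $\sqrt n$. To our knowledge it was not known whether the same is true of nonlinear contracting systems. The question arises, for instance, with drag and wave loads, which are often modeled as polynomials of Gaussian processes.

In this work we show that for dependent disturbances the gap between linear and nonlinear systems is real, and we determine its largest exponent. A polynomial of degree $q\ge2$ in a stationary Gaussian process, with spectral density at most $I_n$, can force a deviation of order $n^{3q/(4q+2)}$ (Theorem 1). Tails of type $\exp(-x^\alpha)$ with $0<\alpha<2$ can force $n^{3/(4+\alpha)}$, and any unbounded relaxation of sub-Gaussian moment growth destroys the rate $\sqrt n$ (Theorem 2). These disturbances are not martingale increments, so the results are consistent with [1].

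In the other direction, we prove an upper bound of order $n^{3/4}$ for additive disturbances with $p\ge4$ moments and arbitrary temporal dependence (Theorem 3). The Lipschitz constant $L$ of the drift enters only to the power $3/p$. For systems with $Lt\le n^2$, the two bounds identify $3/4$ as the exact exponent of every moment class with finite, superpolynomial growth (Theorem 4).

The lower bounds compress a rotation in dimension much larger than $n$ into a nonlinear system in $\mathbb R^n$. They use random embeddings [9], [10], whose version for low-rank tensors is known [11], and Kirszbraun's theorem [12]. Projecting an invariant set and extending the projected vector field is a device from the theory of attractors [13]. Random projections of contracting systems appear in reservoir computing [14], and extension theorems are used to build worst-case operators in [15]. The upper bound combines incremental passivity [16] with a rank argument in the spirit of the Welch bound [17].

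Section II collects preliminaries, Section III formulates the problem, and Section IV gives two elementary bounds. Sections V and VI prove the lower and upper bounds. Section VII draws the consequences for reachable sets. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal B^n(r)$ for the ball of radius $r$ about the origin, and $\oplus$ for the Minkowski sum. The relation $a\asymp_q b$ means that $a/b$ lies between positive constants depending only on $q$.

For a random vector $Y$, let $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. For $p\ge2$ and $Y\in\mathbb R^n$, the triangle inequality in $L^{p/2}$ gives
$$\|Y\|_{L^p}\le\sqrt n\,\max_i\|Y_i\|_{L^p}.\tag{1}$$
The Gaussian width of a set $S$ is $\mathsf w(S)=\mathbb E\sup_{x\in S}\langle\gamma,x\rangle$, where $\gamma$ is a standard Gaussian vector.

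### B. Matrix Measure and Contraction

The matrix measure is $\mu(A)=\frac12\lambda_{\max}(A+A^{\mathsf T})$. Suppose that $\mu(D_xf)\le c$ everywhere, that $\dot x_s=f(x_s,s)+d_s$, and that $\dot y_s=f(y_s,s)+d'_s$. The standard contraction estimate is
$$\|x_t-y_t\|\le e^{ct}\|x_0-y_0\|+\int_0^te^{c(t-s)}\|d_s-d'_s\|\,ds.\tag{2}$$

### C. Tools from Geometry and Probability

We use Gaussian concentration, the Sudakov–Fernique inequality [18], and the four facts below. The matrix $G$ has independent standard Gaussian entries.

**(F1) Kirszbraun [12].** A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.

**(F2) Gordon [10].** Let $G$ have $n$ rows and let $S$ be a set of unit vectors. With probability at least $1-2e^{-s^2/2}$, every $x\in S$ satisfies $\big|\|Gx\|-\sqrt n\big|\le\mathsf w(S)+s+1$.

**(F3) Chevet–Gordon [19], with Gaussian concentration.** Let $G$ be $N\times d$ and let $p\ge2$. With probability at least $1-e^{-d/2}$,
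$$\max_{\|x\|=1}\|Gx\|_{\ell_p}\le\sqrt p\,N^{1/p}+2\sqrt d.$$

**(F4) Hypercontractivity [20].** Let $Y$ be an $L^2$ limit of polynomials of degree at most $q$ in jointly Gaussian variables. Then $\|Y\|_{L^p}\le p^{q/2}\|Y\|_{L^2}$ for $p\ge2$.

## III. Reachability under Dependent Disturbances

### A. Problem Statement

Consider the system and its noise-free counterpart
$$\dot X_s=f(X_s,u_s,s)+g_s\xi_s,\qquad\dot x_s=f(x_s,u_s,s),\qquad X_0=x_0,\tag{3}$$
on $[0,t]$. The state lies in $\mathbb R^n$. The input $u_s$ and the matrix $g_s$ are deterministic. The disturbance $\xi$ is a measurable process with $\mathbb E\int_0^t\|\xi_s\|^2ds<\infty$. We take the usual conditions for existence of solutions as given.

**Assumption 1.** There are $L\ge0$, a measurable curve $c_s\in[-L,L]$ and a square-integrable curve $\sigma_s$ such that, everywhere,
$$\mu(D_xf)\le c_s,\qquad\|D_xf\|\le L,\qquad g_sg_s^{\mathsf T}\preceq\sigma_s^2I_n.$$

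This is the assumption of [1], with the Lipschitz constant named and with $g_s$ independent of the state. Requiring $|c_s|\le L$ loses nothing, since $|\mu(A)|\le\|A\|$. As in [1], put
$$\psi_s=\int_0^sc_\tau\,d\tau,\qquad\Psi_t=\int_0^t\sigma_s^2e^{2(\psi_t-\psi_s)}ds.$$

We describe the disturbance only through its linear functionals.

**Definition III.1.** For $p\ge2$, let
$$K_p=\sup\Big\{\Big\|\int_0^t\langle h_s,\xi_s\rangle ds\Big\|_{L^p}:\ h\text{ deterministic},\ \int_0^t\|h_s\|^2ds\le1\Big\}.$$
A *profile* is a nondecreasing function $m:[2,\infty)\to\mathbb R$ with $m(p)\ge\sqrt p$. The disturbance *has profile* $m$ if $K_p\le m(p)$ for all $p\ge2$.

White Gaussian noise corresponds to $K_2=1$ and $K_p\le\sqrt p$. A zero-mean stationary process with spectral density at most the identity has $K_2\le1$ on every horizon. The profile $p^{1/\alpha}$ describes tails of type $\exp(-x^\alpha)$, and $e^p$ describes log-normal tails.

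### B. Separation Strategy and Worst-Case Radius

A set is a *$\delta$-probabilistic reachable set* ($\delta$-PRS) at time $t$ if it contains $X_t$ with probability at least $1-\delta$, for each admissible initial state and input. Let $\overline{\mathcal R}_t$ contain all noise-free states $x_t$. If $\mathbb P(\|X_t-x_t\|\le r)\ge1-\delta$ for all initial states and inputs, then $\overline{\mathcal R}_t\oplus\mathcal B^n(r)$ is a $\delta$-PRS [1, Proposition 1].

Let $r_n(m,\delta)$ be the smallest $r$ for which
$$\mathbb P\big(\|X_t-x_t\|\le r\sqrt{\Psi_t}\big)\ge1-\delta$$
holds for all systems in $\mathbb R^n$ satisfying Assumption 1 with $Lt\le n^2$, and all disturbances with profile $m$. Any larger fixed power of $n$ could replace $n^2$ below.

**Problem 1.** Determine how $r_n(m,\delta)$ grows with $n$.

## IV. Elementary Bounds and Limitations

Suppose first that $f$ is affine in $x$, with transition matrix $\Phi$. Then $X_t-x_t=\int_0^t\Phi(t,s)g_s\xi_s\,ds$ and $\|\Phi(t,s)\|\le e^{\psi_t-\psi_s}$. Each coordinate is a linear functional of $\xi$, so (1) gives
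$$\|X_t-x_t\|_{L^p}\le K_p\sqrt{n\Psi_t}.\tag{4}$$
Linear systems therefore have deviation $O(\sqrt n)$ for every profile.

For nonlinear $f$ we rescale as in [1]. We may assume $\Psi_t>0$, since otherwise the deviation vanishes. The process $V_s=e^{\psi_t-\psi_s}(X_s-x_s)/\sqrt{\Psi_t}$ solves
$$\dot V_s=\tilde f(V_s,s)+B_s\xi_s,\qquad V_0=0,\tag{5}$$
where $B_s=e^{\psi_t-\psi_s}g_s/\sqrt{\Psi_t}$ and the Jacobian of $\tilde f$ is $D_xf-c_sI_n$. Thus
$$\tilde f(0,s)=0,\quad\mu(D\tilde f)\le0,\quad\|D\tilde f\|\le2L,\quad\int_0^t\|B_s\|^2ds\le1.\tag{6}$$
Let $S_s=\int_0^sB_\tau\xi_\tau d\tau$. By (2), $\|V_t-S_t\|\le2L\int_0^t\|S_s\|ds$. Hence
$$\|X_t-x_t\|_{L^p}\le\Lambda K_p\sqrt{n\Psi_t},\qquad\Lambda:=1+2Lt.\tag{7}$$

The factor $\Lambda$ makes (7) of little use for stiff systems. For Wiener noise, [1] and [2] show that it is unnecessary. We show next that in general it cannot be dropped.

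## V. Lower Bounds on Stochastic Deviation

A disturbance with unit spectral density and bandwidth $T$ can carry power of order $nT$. A linear system absorbs all of this power if it has a resonant mode for each direction and frequency, which takes about $nT$ states. If the amplitudes of the modes lie in a thin set, a nonlinear system can reproduce the same resonance with only $n$ states.

### A. Rotating Tensors

Fix integers $q,l,N\ge1$ and an odd integer $b\ge3$. Put
$$k=bl,\qquad T=b^q.$$
Let $\Omega_0$ be a real skew-symmetric $k\times k$ matrix whose eigenvalues are $2\pi\mathrm ir$, for the integers $|r|\le(b-1)/2$, each with multiplicity $l$. On $\mathbb R^N\otimes(\mathbb R^k)^{\otimes q}$ define the rotations
$$U_s=e^{s\Omega}=I_N\otimes e^{s\Omega_0}\otimes e^{sb\Omega_0}\otimes\cdots\otimes e^{sb^{q-1}\Omega_0}.$$
Balanced base-$b$ expansions are unique. So the eigenvalues of $\Omega$ are $2\pi\mathrm ir$ with $|r|\le(T-1)/2$, each with multiplicity $Nl^q$. In particular, $\|\Omega\|\le\pi T$.

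Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The thin set is
$$\mathcal M=\{e_j\otimes z^1\otimes\cdots\otimes z^q:\ 1\le j\le N,\ z^i\in\mathbb R^k\}.$$
It is a symmetric cone, invariant under $U_s$. Let $\mathcal C$ be the union of all subspaces
$$\operatorname{span}(e_j,e_{j'})\otimes E_1\otimes\cdots\otimes E_q,\qquad\dim E_i\le4.\tag{8}$$
Let $G$ be an $n\times Nk^q$ standard Gaussian matrix, and let $A=G/\sqrt n$.

**Lemma V.1.** There is a constant $C_q\ge33$ with the following property. If
$$n\ge C_qT^2(k+\log N),\tag{9}$$
then with probability at least $0.9$,
$$\big|\|Az\|^2-\|z\|^2\big|\le\frac{\|z\|^2}{4\pi T}\qquad\text{for all }z\in\mathcal C.\tag{10}$$

### B. Compression into a Contracting System

**Definition V.1.** A *test system* is a system $\dot X_s=f(X_s)+\xi_s$, $X_0=0$, in which $f:\mathbb R^n\to\mathbb R^n$ is smooth and odd, $\mu(Df)\le-1$ and $\|Df\|\le n$.

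A test system satisfies Assumption 1 with $x_t\equiv0$ and $\Psi_t\le1/2$. Replacing $(f,\xi)$ by $(af(\cdot/a),a\xi)$ with $a>0$ gives another test system, whose trajectory is $aX_t$.

**Lemma V.2.** Suppose that (9) and (10) hold, and let $\epsilon>0$. There is a test system with the following property. For every curve $z_s=e_j\otimes z_s^1\otimes\cdots\otimes z_s^q$ with $C^1$ factors, the disturbance $\xi_s=2AU_sz_s$ gives
$$\|X_t\|\ge0.98\|z_t\|-1.02\Big(e^{-t}\|z_0\|+\int_0^te^{s-t}\|\dot z_s\|ds\Big)-\epsilon.\tag{11}$$

One drift serves all these curves, so we are free to choose the curve at random.

### C. Theoretical Analysis

**Theorem 1.** For every integer $q\ge2$ there are $a_q,\tau_q>0$ such that, for all sufficiently large $n$, there are a test system in $\mathbb R^n$ and a disturbance $\xi$ with these properties.

1. $\xi_s$ is a fixed homogeneous polynomial of degree $q$ in the current value of a stationary Gaussian process. The restrictions of $\xi$ to $(-\infty,s]$ and $[s+\tau_q,\infty)$ are independent.
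2. $\xi$ has a symmetric law and spectral density at most $I_n$. On every horizon, $K_2\le1$ and $K_p\le p^{q/2}$.
3. For every $t\ge3$,
$$\mathbb P\Big(\|X_t-x_t\|\ge a_q\,n^{\frac{3q}{4q+2}}\Big)\ge\frac78.$$

By (4), every linear system with the same $c_s$ and $g_s$ has $\mathbb E\|X_t-x_t\|^2\le n/2$ under this disturbance.

*Proof.* *1) Parameters.* Take $N=1$ and $l=\lfloor n^{1/q}\rfloor$. Let $b$ be the largest odd integer with $C_qb^{2q+1}l\le n$. For large $n$ we have $b\ge3$, condition (9) holds, and
$$T\asymp_qn^{\frac{q-1}{2q+1}},\qquad k^q=Tl^q\asymp_qn^{\frac{3q}{2q+1}}.\tag{12}$$

Let $\Pi_r$ be the spectral projection of $\Omega$ for the eigenvalue $2\pi\mathrm ir$. Its range lies in the complexification of a real subspace of dimension at most $2l^q\le2n$. Apply (F2) to the unit sphere of that subspace, with $s=\sqrt n/2$. For large $n$ this gives
$$\|A\Pi_r\|\le3\quad\text{for all }r,\tag{13}$$
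except with probability $2Te^{-n/8}<1/2$. Fix a matrix $A$ that satisfies (10) and (13).

*2) The disturbance.* Choose an integer $\tau_q$ and a smooth function $\varphi$ supported in $[0,\tau_q]$, with $\int\varphi^2=1$ and $\int\dot\varphi^2\le1/(400q)$. Let $W^1,\dots,W^q$ be independent two-sided Wiener processes in $\mathbb R^k$. With $a=(72\tau_q)^{-1/2}$, define
$$\zeta^i_s=\int\varphi(s-\tau)\,dW^i_\tau,\qquad Z_s=\zeta^1_s\otimes\cdots\otimes\zeta^q_s,\qquad\xi_s=2aAU_sZ_s.$$
The factors $e^{sb^{i-1}\Omega_0}\zeta^i_s$ of $U_sZ_s$ are independent stationary Gaussian processes. This proves property 1. Changing the sign of $W^1$ shows that the law of $\xi$ is symmetric.

We have $\mathbb EZ_sZ_0^{\mathsf T}=\rho(s)I$, where $\rho(s)=\big(\int\varphi(\tau+s)\varphi(\tau)d\tau\big)^q$. The function $\rho$ is smooth and positive definite, satisfies $|\rho|\le1$, and vanishes for $|s|\ge\tau_q$. Its Fourier transform $\hat\rho$ is therefore nonnegative. The spectral density of $\xi$ at frequency $\omega$ is
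$$4a^2\sum_r\hat\rho(\omega-2\pi r)\,A\Pi_rA^{\mathsf T}.$$
By (13) and Poisson summation, its norm is at most
$$36a^2\sum_{r\in\mathbb Z}\hat\rho(\omega-2\pi r)=36a^2\sum_{j\in\mathbb Z}\rho(j)e^{-\mathrm ij\omega}\le72a^2\tau_q=1.$$
Together with (F4), this proves property 2.

*3) The deviation.* Apply Lemma V.2 with $z_s=aZ_s$ and $\epsilon=0.07a$. Since $\mathbb E\langle\zeta^i_s,\dot\zeta^i_s\rangle=0$,
$$\mathbb E\|Z_s\|^2=k^q,\qquad\mathbb E\|\dot Z_s\|^2=qk^q\int\dot\varphi^2\le k^q/400.$$
Let $Y=e^{-t}\|Z_0\|+\int_0^te^{s-t}\|\dot Z_s\|ds$. For $t\ge3$ we get $\|Y\|_{L^2}\le0.1k^{q/2}$. Hence $Y\le0.4k^{q/2}$ with probability at least $15/16$.

Also $\|Z_t\|=\prod_i\|\zeta_t^i\|$, and $k\to\infty$ with $n$. By the law of large numbers, $\|Z_t\|\ge0.9k^{q/2}$ with probability at least $15/16$ for large $n$. On both events, (11) gives $\|X_t\|\ge0.4ak^{q/2}$. Property 3 now follows from (12). ∎

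### D. Extension to Lighter Tails

Quadratic noise has exponential tails. Taking $N$ large instead of $l$ produces examples with tails much closer to Gaussian.

**Theorem 2.** The following hold on the horizon $[0,1]$, with disturbances of symmetric law.

1. Let $0<\alpha<2$. There is $a_\alpha>0$ such that, for all large $n$, some test system and some disturbance with profile $p^{1/\alpha}$ satisfy $\|X_1-x_1\|\ge a_\alpha n^{3/(4+\alpha)}$ almost surely.
2. Let $m$ be a profile with $\sup_pm(p)/\sqrt p=\infty$, and let $R>0$. For infinitely many $n$, some test system and some disturbance with profile $m$ satisfy $\|X_1-x_1\|\ge R\sqrt n$ almost surely.

*Proof.* *1) A common construction.* Take $l=1$, so that $k=b$ and $k^q=T$, and assume (9). Choose $z^\circ\in\mathbb R^b$ whose projection on each complex eigenline of $\Omega_0$ has norm one. Put
$$\theta_s=\bigotimes_{i=1}^qe^{sb^{i-1}\Omega_0}z^\circ\in\mathbb R^T.$$
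In a complex orthonormal eigenbasis, the coordinates of $\theta_s$ are unimodular multiples of the $T$ distinct functions $e^{2\pi\mathrm irs}$. Therefore $\|\theta_s\|^2=T$ and $\int_0^1\theta_s\theta_s^{\mathsf T}ds=I_T$.

Split $G$ into blocks $G_1,\dots,G_N\in\mathbb R^{n\times T}$, and let $\widehat G$ be the $N\times nT$ matrix having these blocks as rows. The bound (F3) holds for $\widehat G$ and all integers $2\le p\le nT$, except with probability $nTe^{-nT/2}<1/2$. Fix $G$ satisfying these bounds and (10).

Let $j^*$ be uniform on $\{1,\dots,N\}$, let $\varsigma$ be an independent random sign, and let $a>0$. Set
$$\xi_s=a\varsigma\,G_{j^*}\theta_s.$$
This is the disturbance of Lemma V.2 for the constant curve $z_s=\frac a2\sqrt n\,\varsigma\,e_{j^*}\otimes\theta_0$. With $\epsilon=0.05a$, inequality (11) gives
$$\|X_1\|\ge\tfrac a4\sqrt{nT}.\tag{14}$$

For a deterministic $h$, we have $\int_0^1\langle h_s,\xi_s\rangle ds=a\varsigma\operatorname{tr}(G_{j^*}^{\mathsf T}\hat h)$, where $\hat h=\int_0^1h_s\theta_s^{\mathsf T}ds$. Bessel's inequality gives $\|\hat h\|_F^2\le\int\|h_s\|^2ds$. Thus $K_p\le aN^{-1/p}\max_{\|x\|=1}\|\widehat Gx\|_{\ell_p}$. Writing $\nu=\log N$, we obtain
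$$K_p\le a\Big(\sqrt{2p}+5\sqrt{nT}\,e^{-\nu/(2p)}\Big)\qquad\text{for all }p\ge2.\tag{15}$$
For $p\le nT$, this follows from $K_p\le K_{\lceil p\rceil}$ and $\lceil p\rceil\le2p$. For $p>nT$, it follows from $\|\cdot\|_{\ell_p}\le\|\cdot\|_{\ell_{nT}}$ and $N^{1/(nT)}\le e$.

*2) Part 1.* Take $q=\lceil2/\alpha\rceil$. Let $b$ be the largest odd integer for which $T=b^q$ satisfies $3C_qT^2(nT)^{\alpha/2}\le n$, and let $N=\lceil\exp((nT)^{\alpha/2})\rceil$. Then
$$b\le(nT)^{\alpha/2}\le\nu\le2(nT)^{\alpha/2},$$
so (9) holds. Moreover $T\asymp_\alpha n^{(2-\alpha)/(4+\alpha)}$, and hence $\sqrt{nT}\asymp_\alpha n^{3/(4+\alpha)}$. Maximizing over $\nu$ gives
$$\sqrt{nT}\,e^{-\nu/(2p)}\le\nu^{1/\alpha}e^{-\nu/(2p)}\le\Big(\frac{2p}{e\alpha}\Big)^{1/\alpha}.$$
By (15), a small $a$ depending only on $\alpha$ ensures $K_p\le p^{1/\alpha}$. Now apply (14).

*3) Part 2.* Take $q=1$, $a=1/7$, and an odd $T=b\ge\max\{3,(28R)^2\}$. For $N$ with $\nu\ge T$, let $n=\lceil C_1T^2(T+\nu)\rceil$. Then (9) holds, and $\sqrt{nT}\le B\sqrt\nu$ with $B=(3C_1T^3)^{1/2}$.

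Choose $s_0\ge1$ such that $B\sqrt s\,e^{-s/2}\le1$ for all $s\ge s_0$. By hypothesis, there are arbitrarily large $p_0$ with $m(p_0)\ge B\sqrt{2s_0p_0}$. For such a $p_0\ge T$, choose $N$ with $s_0p_0\le\nu\le2s_0p_0$.

If $p\le p_0$, then $\nu/p\ge s_0$, and so $B\sqrt\nu\,e^{-\nu/(2p)}\le\sqrt p\le m(p)$. If $p\ge p_0$, then $B\sqrt\nu\le m(p_0)\le m(p)$. In both cases (15) gives $K_p\le m(p)$. Finally, (14) gives $\|X_1\|\ge R\sqrt n$. ∎

## VI. Upper Bound on Stochastic Deviation

The exponents in Theorems 1 and 2 tend to $3/4$ as the tails become heavier. We now show why they stop there. To draw extra energy from an uncorrelated disturbance, the state must become correlated with the future of that disturbance. The drift can create such correlation only by bringing different realizations of the state closer together, and this dissipates energy.

### A. Supplied Energy

Divide $[0,t]$ into $J$ equal intervals $I_1,\dots,I_J$. Let $F_j$ be the flow map of $\tilde f$ over $I_j$, and let $\beta_j=(\int_{I_j}\|B_s\|^2ds)^{1/2}$. By (2) and (6), each $F_j$ is 1-Lipschitz, and
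$$\|F_j(x)-x\|\le\frac{2Lt}J\|x\|,\qquad\sum_j\beta_j^2\le1.\tag{16}$$
For $w=(w_1,\dots,w_J)\in\mathbb R^{nJ}$, define
$$v_0=0,\qquad y_j=F_j(v_{j-1}),\qquad v_j=y_j+\beta_jw_j.$$
Let $\eta_j=\beta_j^{-1}\int_{I_j}B_s\xi_s\,ds$, with $\eta_j=0$ if $\beta_j=0$.

**Lemma VI.1.** For all $h\in\mathbb R^{nJ}$ and $p\ge2$, $\|\langle h,\eta\rangle\|_{L^p}\le K_p\|h\|$. Moreover, $v_J(\eta)\to V_t$ in $L^2$ as $J\to\infty$.

Define a Lipschitz map $M:\mathbb R^{nJ}\to\mathbb R^{nJ}$ and the *supplied energy* $\mathcal E$ by
$$M(w)_j=\tfrac12\beta_j(y_j+v_j),\qquad\mathcal E(w)=\langle M(w),w\rangle.$$
Primes denote the quantities generated by a second sequence $w'$. Let
$$\Delta_j=\|v_{j-1}-v'_{j-1}\|^2-\|y_j-y'_j\|^2\ge0.$$
Summing $\|v_j-v'_j\|^2-\|y_j-y'_j\|^2$ over $j$ gives the incremental passivity identity
$$2\langle M(w)-M(w'),w-w'\rangle=\|v_J-v'_J\|^2+\sum_j\Delta_j.\tag{17}$$
In particular, $M$ is monotone. Taking $w'=0$ shows that $\|v_J\|^2\le2\mathcal E(w)$.

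Monotonicity lets us complete a disturbance to an uncorrelated one.

**Lemma VI.2.** Let $\eta$ and $\gamma$ be independent square-integrable random vectors in $\mathbb R^{nJ}$, with $\mathbb E\gamma=0$. Then $w=2\eta+\gamma$ satisfies
$$\mathbb E\|v_J(\eta)\|^2\le3\,\mathbb E\big[\mathcal E(w)+\mathcal E(-w)\big].$$

### B. Uncorrelated Disturbances

**Proposition 1.** Let $p\ge4$. Suppose that $\mathbb Ew=0$, $\mathbb Eww^{\mathsf T}=I_{nJ}$, and $\|\langle h,w\rangle\|_{L^p}\le K\|h\|$ for all $h$. Then
$$\mathbb E\,\mathcal E(w)\le4K^2\Lambda^{3/(p-2)}n^{3/2}.$$

*Proof.* Write $E=\mathbb E\,\mathcal E(w)$. Note that $K\ge1$. We may assume $E\ge2K^2n$, since otherwise there is nothing to prove.

Let $R_j=\mathbb E\,y_jw_j^{\mathsf T}$. By Cauchy–Schwarz,
$$E=\sum_j\beta_j\operatorname{tr}R_j+\frac n2\sum_j\beta_j^2\le\Big(n\sum_j\|R_j\|_F^2\Big)^{1/2}+\frac n2.\tag{18}$$
Let $w'$ be an independent copy of $w$. The left side of (17) then has expectation $4E$, so
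$$\sum_j\mathbb E\Delta_j\le4E.\tag{19}$$

*1) Correlation with the future.* Write $w_{\ge j}=(w_j,\dots,w_J)$, and set
$$H_j=\mathbb E\,y_jw_{\ge j}^{\mathsf T},\qquad Q_j=\mathbb E\,v_{j-1}w_{\ge j}^{\mathsf T}.$$
Since $w_j$ is uncorrelated with $w_{\ge j+1}$, we have $H_j=[\,R_j\ \ Q_{j+1}\,]$, where $Q_{J+1}$ is empty. Also $Q_1=0$. Telescoping gives
$$\sum_j\|R_j\|_F^2=\sum_j\big(\|H_j\|_F^2-\|Q_j\|_F^2\big).\tag{20}$$

*2) The cost of correlation.* Let $P_j$ be the orthogonal projection onto the row space of $H_j$. It is deterministic and has rank at most $n$. Put
$$\kappa_j=\langle w_{\ge j},P_jw'_{\ge j}\rangle.$$
The variable $\Delta_j$ equals $2\langle y_j,y'_j\rangle-2\langle v_{j-1},v'_{j-1}\rangle$ plus terms that depend on $w$ alone or on $w'$ alone. Those terms are orthogonal to $\kappa_j$, because $\mathbb Ew=0$. By independence of $w$ and $w'$,
$$\mathbb E[\Delta_j\kappa_j]=2\|H_jP_j\|_F^2-2\|Q_jP_j\|_F^2\ge2\big(\|H_j\|_F^2-\|Q_j\|_F^2\big).$$
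Conditioning on $w$ and then applying (1) in the range of $P_j$ gives
$$\|\kappa_j\|_{L^p}\le K\|P_jw_{\ge j}\|_{L^p}\le K^2\sqrt n.$$
Let $p^*=p/(p-1)$. By (20) and Hölder's inequality,
$$\sum_j\|R_j\|_F^2\le\tfrac12K^2\sqrt n\sum_j\|\Delta_j\|_{L^{p^*}}.\tag{21}$$

*3) Interpolation.* Let $S_j=\sum_{i\le j}\beta_iw_i$. By (1), $\|S_j\|_{L^p}\le K\sqrt n$. By (16),
$$\|v_j-S_j\|\le\|v_{j-1}-S_{j-1}\|+\frac{2Lt}J\|S_{j-1}\|.$$
Hence $\|v_j\|_{L^p}\le\Lambda K\sqrt n$. Factoring the difference of squares in $\Delta_j$ and using (16) again gives
$$\Delta_j\le\frac{4Lt}J\big(\|v_{j-1}\|+\|v'_{j-1}\|\big)^2.$$
Therefore
$$\sum_j\|\Delta_j\|_{L^{p/2}}\le8\Lambda^3K^2n\le4E\Lambda^3.\tag{22}$$

With $\vartheta=1/(p-2)$ we have $1/p^*=(1-\vartheta)+2\vartheta/p$. Thus $\|\Delta_j\|_{L^{p^*}}\le\|\Delta_j\|_{L^1}^{1-\vartheta}\|\Delta_j\|_{L^{p/2}}^{\vartheta}$. Hölder's inequality in $j$, with (19) and (22), gives
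$$\sum_j\|\Delta_j\|_{L^{p^*}}\le4E\Lambda^{3\vartheta}.$$
Insert this into (21) and then into (18). Since $n/2\le E/4$, we get $\frac9{16}E^2\le2K^2n^{3/2}\Lambda^{3\vartheta}E$, which proves the claim. ∎

### C. General Disturbances

**Theorem 3.** Consider (3) under Assumption 1. Let $p\ge4$ with $K_p<\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\|X_t-x_t\|\le r_{\delta,t}:=21\sqrt p\,K_p\Big(\frac{(1+2Lt)^3}\delta\Big)^{1/p}n^{3/4}\sqrt{\Psi_t}.\tag{23}$$

*Proof.* The deviation vanishes if $K_2=0$, so assume $K_2>0$.

*1) Mean square.* Suppose first that $\xi$ has mean zero. Multiplying $V$ and $\xi$ in (5) by a constant preserves (6), so we may normalize $K_2=1/2$. Then $\operatorname{cov}(2\eta)\preceq I$ by Lemma VI.1.

Let $\gamma$ be an independent centered Gaussian vector with covariance $I-\operatorname{cov}(2\eta)$, and let $w=2\eta+\gamma$. Both $w$ and $-w$ satisfy the hypotheses of Proposition 1 with $K=2K_p+\sqrt p$. Apply Lemma VI.2, let $J\to\infty$, and undo the normalization. This gives
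$$\mathbb E\|X_t-x_t\|^2\le96\,(K_p+\sqrt p\,K_2)^2\,\Lambda^{3/(p-2)}\,n^{3/2}\,\Psi_t.\tag{24}$$

*2) High probability.* Now let $\xi$ be arbitrary. Suppose that the event $\{\|X_t-x_t\|>r\}$ has probability greater than $\delta$. Condition $\xi$ on this event and multiply it by an independent random sign.

The new disturbance has mean zero, and its constants of orders $2$ and $p$ are both at most $\delta^{-1/p}K_p$. With probability at least $1/2$ it produces a deviation larger than $r$. By (24),
$$r^2/2\le96(1+\sqrt p)^2K_p^2\,\delta^{-2/p}\Lambda^{3/(p-2)}n^{3/2}\Psi_t.$$
For $p\ge4$ we have $1+\sqrt p\le\frac32\sqrt p$ and $3/(p-2)\le6/p$. Hence $r<r_{\delta,t}$, which proves (23). ∎

**Remark VI.1.** Let each $\xi_s$ be a polynomial of degree at most $q$ in a Gaussian process. Use (F4) and take $p=4+\log(\Lambda^3/\delta)$. Then
$$r_{\delta,t}\le58\,K_2\big(4+\log(\Lambda^3/\delta)\big)^{(q+1)/2}n^{3/4}\sqrt{\Psi_t},$$
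so both $L$ and $\delta$ enter only through a logarithm. If $\xi$ is centered Gaussian, the blocks $w_j$ are independent and $R_j=0$ in (18). The same proof then gives $\mathbb E\|X_t-x_t\|^2\le12K_2^2n\Psi_t$. Degree two is therefore the first degree at which the gap appears.

## VII. Probabilistic Reachable Set

We can now return to reachable sets and to Problem 1.

**Theorem 4.**

1. Under the hypotheses of Theorem 3, $\overline{\mathcal R}_t\oplus\mathcal B^n(r_{\delta,t})$ is a $\delta$-PRS.
2. Fix $\delta\in(0,1/2]$. For every profile $m$, $r_n(m,\delta)\le n^{3/4+o(1)}$ as $n\to\infty$.
3. If, in addition, $m(p)/p^s\to\infty$ as $p\to\infty$ for every $s>0$, then
$$\lim_{n\to\infty}\frac{\log r_n(m,\delta)}{\log n}=\frac34.$$

*Proof.* Part 1 combines Theorem 3 with the separation strategy.

When $Lt\le n^2$, inequality (23) gives $r_n(m,\delta)=O(n^{3/4+6/p})$ for each fixed $p\ge4$. This proves part 2.

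For part 3, fix $q\ge2$. There is $a>0$ with $ap^{q/2}\le m(p)$ for all $p\ge2$. Rescale the example of Theorem 1 by $a$ and take $t=3$. The disturbance has profile $m$, and $Lt\le3n\le n^2$. So $r_n(m,\delta)\ge aa_qn^{3q/(4q+2)}$ for large $n$. Since $q$ is arbitrary, the limit is $3/4$. ∎

The table lists the resulting exponents of $n$, for fixed $\delta\le1/2$, $K_2=O(1)$ and $Lt\le n^2$.

| Disturbance | Linear drift | Nonlinear, lower bound | Nonlinear, upper bound |
|---|---|---|---|
| Centered Gaussian | $1/2$ | $1/2$ | $1/2$ |
| Quadratic in a Gaussian process | $1/2$ | $3/5$ | $3/4$ |
| Degree $q\ge2$ in a Gaussian process | $1/2$ | $3q/(4q+2)$ | $3/4$ |
| Profile $p^{1/\alpha}$, $0<\alpha<2$ | $1/2$ | $3/(4+\alpha)$ | $3/4$ |
| Superpolynomial profile, such as $e^p$ | $1/2$ | $3/4$ | $3/4$ |

*Other shapes and centers.* The lower bounds apply to every method of computing a PRS. In Theorems 1 and 2 the drift is odd and the disturbance is symmetric, so $X_t$ and $-X_t$ have the same law. Let $r$ be the lower bound on the deviation in either theorem, and let $\mathcal R$ be any $\delta$-PRS with $\delta\le2/5$. With probability at least $7/8-2\delta>0$, both $X_t$ and $-X_t$ lie in $\mathcal R$ and $\|X_t\|\ge r$. Hence $\mathcal R$ has diameter at least $2r$, although the noise-free reachable set is a single point.

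## VIII. Conclusion

The agreement between linear and nonlinear systems proved in [1] does not follow from the spectrum of the noise. It fails for a quadratic function of a Gaussian process, and under any unbounded relaxation of sub-Gaussian moment growth. For additive disturbances with a superpolynomial profile and systems with $Lt\le n^2$, the worst-case deviation is $n^{3/4+o(1)}$, compared with $O(\sqrt n)$ for linear systems.

We have not determined the exact exponent for a fixed degree $q\ge2$ or a fixed $\alpha<2$, nor whether the dependence on $L$ can be removed from (23). The examples are asymptotic, and their drift comes from an extension theorem. They rule out a general $\sqrt n$ guarantee but do not predict the size of the effect in a given low-dimensional plant.

## Appendix

### A. Proof of Lemma V.1

For $\rho,\rho'\in[-1,1]$ we have $1-\rho\rho'\le(1-\rho)+(1-\rho')$. By induction, unit vectors $z^i,y^i\in\mathbb R^k$ satisfy
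$$\Big\|\bigotimes_iz^i-\bigotimes_iy^i\Big\|^2=2-2\prod_i\langle z^i,y^i\rangle\le\sum_i\|z^i-y^i\|^2.$$
By the Sudakov–Fernique inequality, the unit vectors of $\mathcal M$ with a fixed index $j$ have Gaussian width at most $q\sqrt k$. Each of the $N$ corresponding suprema is a 1-Lipschitz function of a Gaussian vector. By Gaussian concentration, the set of all unit vectors of $\mathcal M$ has width at most $q\sqrt k+\sqrt{2\log N}$.

Each subspace (8) has an orthonormal basis of at most $2\cdot4^q$ elements of $\mathcal M$. In this basis, the coefficients of a unit vector have $\ell_1$ norm at most $2^{q+1}$. Since $\mathcal M=-\mathcal M$, the unit vectors of $\mathcal C$ have width at most
$$\mathsf w_0=2^{q+1}\big(q\sqrt k+\sqrt{2\log N}\big).$$
Apply (F2) with $s=3$. With probability at least $0.9$, every unit vector $z\in\mathcal C$ satisfies $\big|\|Az\|-1\big|\le(\mathsf w_0+4)/\sqrt n$. If $C_q$ is large enough, (9) makes the right side at most $1/(12\pi T)$, and (10) follows. ∎

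### B. Proof of Lemma V.2

Since $T\ge3$, inequality (10) gives
$$0.98\|z\|\le\|Az\|\le1.02\|z\|\qquad\text{for all }z\in\mathcal C.\tag{25}$$

Take two points $z=e_j\otimes\bigotimes_iz^i$ and $z'=e_{j'}\otimes\bigotimes_iy^i$ of $\mathcal M$, and put $d=z-z'$. Both $d$ and $\Omega d$ lie in the subspace (8) with $E_i=\operatorname{span}(z^i,y^i,\Omega_0z^i,\Omega_0y^i)$. On this subspace, the symmetric bilinear form of $A^{\mathsf T}A-I$ has norm at most $1/(4\pi T)$. Since $\langle d,\Omega d\rangle=0$ and $\|\Omega\|\le\pi T$,
$$\langle Ad,A\Omega d\rangle\le\tfrac14\|d\|^2\le\tfrac12\|Ad\|^2,\qquad\|A\Omega d\|\le4T\|Ad\|.\tag{26}$$

By (25), $A$ is injective on $\mathcal M$. With $\lambda=1/(16T^2)$, we can therefore define
$$\phi(Az)=Az+\lambda A\Omega z,\qquad z\in\mathcal M.$$
By (26), the square of the Lipschitz constant of $\phi$ is at most
$$1+\lambda+16T^2\lambda^2=1+2\lambda\le(1+\lambda)^2.$$
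Extend $\phi$ to $\mathbb R^n$ by (F1). Replace the extension by its odd part, which does not change its values on $A\mathcal M$. Then convolve it with a smooth even probability density of sufficiently small support. The result $\bar\phi$ is smooth, odd and $(1+\lambda)$-Lipschitz, and it lies within $\lambda\epsilon$ of $\phi$ on $A\mathcal M$.

Define
$$f(x)=\frac{\bar\phi(x)-x}\lambda-2x.$$
Then $\mu(Df)\le-1$ and $\|Df\|\le32T^2+3\le n$, so $f$ defines a test system. Moreover,
$$\|f(Az)+2Az-A\Omega z\|\le\epsilon\qquad\text{for all }z\in\mathcal M.$$

Let $y_s=AU_sz_s$, so that $\xi_s=2y_s$. Since $U_sz_s\in\mathcal M$,
$$\|\dot y_s-f(y_s)-\xi_s\|\le\|AU_s\dot z_s\|+\epsilon.$$
By (2) with $c=-1$,
$$\|X_t-y_t\|\le e^{-t}\|y_0\|+\int_0^te^{s-t}\|AU_s\dot z_s\|\,ds+\epsilon.$$
The velocity $\dot z_s$ lies in $e_j\otimes\bigotimes_i\operatorname{span}(z^i_s,\dot z^i_s)\subset\mathcal C$, and $\mathcal C$ is invariant under $U_s$. Applying (25) to $U_sz_s$ and $U_s\dot z_s$ gives (11). ∎

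### C. Proof of Lemma VI.1

We have $\langle h,\eta\rangle=\int_0^t\langle\tilde h_s,\xi_s\rangle ds$, where $\tilde h_s=B_s^{\mathsf T}h_j/\beta_j$ on $I_j$, and $\tilde h_s=0$ there if $\beta_j=0$. Since $\int_0^t\|\tilde h_s\|^2ds\le\|h\|^2$, the first claim follows.

Write $I_j=[s_{j-1},s_j]$. By (2), throughout $I_j$ the process $V_s$ stays within $\int_{I_j}\|B_s\xi_s\|ds$ of the undisturbed solution started from $V_{s_{j-1}}$. Since $\tilde f$ is $2L$-Lipschitz,
$$\|V_{s_j}-F_j(V_{s_{j-1}})-\beta_j\eta_j\|\le\frac{2Lt}J\int_{I_j}\|B_s\xi_s\|\,ds.$$
The maps $F_j$ do not amplify these errors. Summing them and using Cauchy–Schwarz gives
$$\|V_t-v_J(\eta)\|\le\frac{2Lt}J\Big(\int_0^t\|\xi_s\|^2ds\Big)^{1/2},$$
which tends to zero in $L^2$. ∎

### D. Proof of Lemma VI.2

The map $\widetilde M(x)=M(x)-M(-x)$ is odd and monotone. Its energy is $\widetilde{\mathcal E}(x)=\langle\widetilde M(x),x\rangle=\mathcal E(x)+\mathcal E(-x)$.

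Monotonicity at the points $\eta$ and $w$ gives $\langle\widetilde M(\eta),\eta+\gamma\rangle\le\langle\widetilde M(w),w-\eta\rangle$. Taking expectations,
$$\mathbb E\widetilde{\mathcal E}(\eta)\le\mathbb E\widetilde{\mathcal E}(w)-\mathbb E\langle\widetilde M(w),\eta\rangle.$$

Let $\bar w=2\eta+\bar\gamma$, where $\bar\gamma$ is a copy of $\gamma$ independent of $(\eta,\gamma)$. Monotonicity at the points $w$ and $-\bar w$ gives $\langle\widetilde M(w)+\widetilde M(\bar w),w+\bar w\rangle\ge0$. Taking expectations,
$$2\,\mathbb E\widetilde{\mathcal E}(w)+4\,\mathbb E\langle\widetilde M(w),\eta\rangle\ge0.$$

The two displays yield $\mathbb E\widetilde{\mathcal E}(\eta)\le\frac32\mathbb E\widetilde{\mathcal E}(w)$. Since $\|v_J(\eta)\|^2\le2\mathcal E(\eta)\le2\widetilde{\mathcal E}(\eta)$, the lemma follows. ∎
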